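# Unbounded Laplace likelihoods in hidden Markov models with additive Gaussian fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden Markov models (HMMs) observed through an additive Gaussian field can be fitted quickly by combining a banded forward algorithm with the Laplace approximation. The banding error is known to decay geometrically in the bandwidth. We show that this guarantee does not extend to the function that is actually maximised. For $N\ge2$ normal state-dependent distributions with common standard deviation $\sigma$, we give parameters at which the log-likelihood is overstated by at least $\frac{N-1}{2N-1}\log(1/\sigma)-O(1)$ per observation. This holds for every data set and every bandwidth, although the exact likelihood stays bounded.

A small lower bound $s$ on $\sigma$ does not repair the estimator. We study global maximisation over parameter grids of up to exponential size that contain our example, under boundedness assumptions on the data and parameters. In large samples the fitted $\sigma$ tends to zero with $s$, whatever the true model. For two states and sufficiently large bandwidth, the exponent $1/3$ is optimal, the fitted means merge, and all fitted transition probabilities approach $1/2$. For serially independent states, the exponent is optimal for every $N$, and the fit approaches a reweighted Gauss–Hermite rule. The objective of a stellar flare model is also unbounded, provided no density is attached to its first latent value.

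**Keywords:** Markov-switching models, Laplace approximation, banded forward algorithm, inconsistency, Gaussian quadrature

## 1 Introduction

State-switching signals are often recorded on top of a trend or with measurement error. The likelihood is then an integral with one dimension per time point. Fischer (2026) made such models accessible to the sparse Laplace approximation of Kristensen et al. (2016) by limiting the memory of the forward algorithm to blocks of length $k$. His Theorem 1 bounds the resulting error in the HMM log-likelihood of $T$ values by $TC\rho^k$, with $\rho<1$, on compact sets. He applied the method to the stellar flare model of Esquivel et al. (2025), and Fischer, McClintock and Kristensen (2026) have since applied it to animal tracks with location error.

That theorem controls one of the two approximations involved. For the Laplace step, Appendix A.2 of Fischer (2026) offers a heuristic: accuracy can be expected when the posterior has one dominant mode and the Hessian has large eigenvalues. Error expansions for high-dimensional Laplace approximations (Shun and McCullagh, 1995; Ogden, 2021) are informative when the information per latent variable grows. Otherwise some bias is expected, as in mixed models with small clusters (Breslow and Lin, 1995).

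Here we show that the error has no bound at all, even per observation, and we determine what the estimator does as a result. The example is a mixture density with a flat top, shrunk towards a point. With two states its posterior is strictly log-concave and, for almost every data set, all eigenvalues of the Hessian tend to infinity. The heuristic therefore cannot be turned into a theorem as it stands.

This differs from the classical unbounded likelihood of normal mixtures (Kiefer and Wolfowitz, 1956), because our exact likelihood is bounded. The closest work we know is the preprint arXiv:2612.37282, which links flat modes to inconsistency of adaptive quadrature, of which the Laplace approximation is the one-node case. The part of it that we have seen concerns one-dimensional integrals. We do not claim the observation that flat modes are harmful. Our contributions are a divergence that occurs in all $T$ coordinates at once for every data set, matching upper bounds, and the identification of the fitted model. Moment matching by Gaussian quadrature is a standard tool for normal mixtures (e.g. Wu and Yang, 2020). To handle serial dependence we use filter forgetting (Le Gland and Mevel, 2000) and adapt the crossing argument of Aubry and Le Daeron (1983).

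## 2 Methods

### 2.1 Model formulation

We consider Example 1 of Fischer (2026) with normal state-dependent distributions:
$$
Y_t=X_t+u_t,\qquad X_t\mid\{S_t=j\}\sim\mathcal N(\mu_j,\sigma^2),\qquad u\sim\mathcal N(0,Q^{-1}),\qquad t=1,\dots,T. \tag{1}
$$
Here $\{S_t\}$ is a stationary $N$-state Markov chain with transition probability matrix $\Gamma=(\gamma_{ij})$, and $u$ is independent of the HMM. The parameter is $\theta=(\mu,\sigma,\Gamma,Q)$. With $\varphi$ the standard normal density, the banded forward algorithm computes
$$
f_k(x)=\prod_{t=1}^T\sum_{j=1}^Np_t(j)\,\frac1\sigma\varphi\Bigl(\frac{x_t-\mu_j}{\sigma}\Bigr),\qquad p_t=\tilde\phi_{t-1}\Gamma\quad(t\ge2),
$$
where $p_1$ is the stationary distribution. Time is divided into blocks of length $k$. For $t$ in the first two blocks, $\tilde\phi_{t-1}$ is the exact scaled forward variable. Later, it comes from a recursion restarted from a fixed probability vector at the beginning of the preceding block. We write $k=\infty$ for the exact forward algorithm. Each $f_k$ is a probability density.

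### 2.2 The approximate marginal likelihood

Put
$$
g(x)=\tfrac12(y-x)^\top Q(y-x)-\log f_k(x).
$$
Let $\hat x$ be a global minimiser of $g$, with ties broken by any measurable rule, and let $H=\nabla^2g(\hat x)$. The marginal likelihood and its Laplace approximation are
$$
\mathcal L(\theta)=\frac{(\det Q)^{1/2}}{(2\pi)^{T/2}}\int e^{-g(x)}dx,\qquad
\mathcal L^*(\theta)=\Bigl(\frac{\det Q}{\det H}\Bigr)^{1/2}e^{-g(\hat x)},
$$
with $\mathcal L^*=\infty$ if $H$ is singular. Since $f_k$ integrates to one,
$$
\mathcal L(\theta)\le(2\pi)^{-T/2}(\det Q)^{1/2}\qquad\text{for all }\mu,\sigma,\Gamma,k. \tag{2}
$$

We write $|x|$ for the Euclidean norm and $\|x\|=|x|/\sqrt T$. A single constant $R>1$ expresses all boundedness assumptions. Unless stated otherwise, positive constants $c,C$ depend only on $N$ and $R$.

### 2.3 A flat-topped example

Let $\alpha_j$ and $\omega_j$ be the nodes and weights of the $N$-point Gauss–Hermite rule for the standard normal distribution. The *flat parameter* $\theta_\sigma$ has
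$$
\mu_j=\sigma\alpha_j,\qquad \gamma_{ij}=\pi_j:=\frac{\omega_je^{\alpha_j^2/2}}{\sum_l\omega_le^{\alpha_l^2/2}},
$$
and any precision matrix $Q$. For $N=2$, the means are $\pm\sigma$ and all transition probabilities are $1/2$.

**Theorem 1 (Unbounded error per observation).** *Let $N\ge2$ and $\|y\|\le R$, and let the eigenvalues of $Q$ lie in $[1/R,R]$. For all $T$, all $1\le k\le\infty$ and all $\sigma\le1$,*
$$
\frac1T\log\mathcal L^*(\theta_\sigma)\ge\frac{N-1}{2N-1}\log\frac1\sigma-C,
\qquad\text{whereas}\qquad\frac1T\log\mathcal L(\theta_\sigma)\le C.
$$

All proofs are in the Appendix. Any given $y$ and $Q$ satisfy the assumptions for some $R$, so $\mathcal L^*$ is always unbounded. Banding is exact at $\theta_\sigma$, so comparing bandwidths there cannot reveal the error.

For $N=2$, the function $g$ is strictly convex. If $y$ is fixed and no entry of $Qy$ vanishes, then as $\sigma\to0$ every eigenvalue of $H$ has order $\sigma^{-4/3}$, and
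$$
\frac{\mathcal L^*(\theta_\sigma)}{\mathcal L(\theta_\sigma)}\sim e^{-T/2}\prod_{t=1}^T\bigl|3\sigma(Qy)_t\bigr|^{-1/3}. \tag{3}
$$
In each coordinate the posterior has width of order $\sigma$, but its curvature suggests a width of order $\sigma^{2/3}$.

### 2.4 Estimation on compact parameter sets

The usual response to an unbounded likelihood is to keep variances away from zero. Fix $s\in(0,1]$ and $N\ge2$, and take $R\ge\max_j\max(|\alpha_j|,1/\pi_j)$. We assume the following.

1. **Data.** The vector $Y\in\mathbb R^T$ has a density bounded by $R^T$, and $\Pr(\|Y\|\le R)\to1$ as $T\to\infty$.
2. **Parameters.** Every candidate has $|\mu_j|\le R$, $s\le\sigma\le R$, $\gamma_{ij}\ge1/R$, and eigenvalues of $Q$ in $[1/R,R]$.
3. **Maximisation.** The estimator $\hat\theta$ maximises $\mathcal L^*$ over a deterministic set of at most $R^T$ candidates that includes a flat parameter $\theta_s$.

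For large $R$, Assumption 1 covers every true model (1) with fixed HMM parameters and eigenvalues of $Q$ bounded away from zero and infinity. The candidate set may include the true parameter. We take it to be finite because, over a continuum, a single parameter with singular $H$ makes the maximum infinite. For a model with finitely many parameters, the grid may be exponentially fine in $T$.

**Theorem 2 (Collapse of the scale).** *Under Assumptions 1–3, for any sequence of bandwidths and with probability tending to one as $T\to\infty$,*
$$
\hat\sigma\le Cs^{(2N-2)/(2N-1)},\qquad
\frac{N-1}{2N-1}\log\frac1s-C\le\frac1T\log\mathcal L^*(\hat\theta)\le\frac12\log\frac1s+C.
$$

Each true model just described is thus estimated inconsistently once $s$ is small enough. Moreover, the Laplace approximation is exact for $N=1$ and then obeys (2). For small $s$, any information criterion with penalty $o(T)$ therefore prefers two states to one, even for Gaussian data with no switching.

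The two exponents in Theorem 2 differ by $1/(4N-2)$. Our main result closes this gap in two settings and identifies the fitted model.

**Theorem 3 (Optimal exponent and fitted model).** *Let Assumptions 1–3 hold, and consider either of the following settings.*

*(i) **Two states:** $N=2$ and $k_0\le k\le\infty$, where $k_0$ depends only on $R$.*

*(ii) **Independent states:** $N\ge2$ and $k$ are arbitrary, and every candidate $\Gamma$ has equal rows.*

*For every sufficiently small $s$, with probability tending to one as $T\to\infty$,*
$$
\hat\sigma\le Cs,\qquad\Bigl|\frac1T\log\mathcal L^*(\hat\theta)-\frac{N-1}{2N-1}\log\frac1s\Bigr|\le C.
$$
*In setting (i), in addition,*
$$
\Bigl|\frac{|\hat\mu_1-\hat\mu_2|}{\hat\sigma}-2\Bigr|+\max_{i,j}\Bigl|\hat\gamma_{ij}-\frac12\Bigr|\le Cs^{1/3}.
$$
*In setting (ii), given $\eta>0$ and with $s$ small enough in terms of $\eta$, there are a centre $m$ and a labelling of the states such that $|(\hat\mu_j-m)/\hat\sigma-\alpha_j|<\eta$ and $|\hat\gamma_{ij}-\pi_j|<\eta$ for all $i,j$.*

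The limiting configuration does not depend on the data. In setting (i), the true states may be well separated and highly persistent. The fitted states still nearly coincide and alternate almost like tosses of a fair coin.

The proof uses the fact that $\det Q/\det H$ is the Jacobian of the map $y\mapsto\hat x$. A parameter can therefore have a large $\mathcal L^*$ on typical data only if its possible modes fill a large volume. We bound that volume uniformly in $T$.

## 3 Case study: stellar flares

The flare model fitted by Fischer (2026) has quiet, firing and decaying states. Given $X_{t-1}$, the respective distributions of $X_t$ are
$$
\mathcal N(0,\sigma^2),\qquad\mathcal N(X_{t-1},\sigma^2)+\mathrm{Exp}(\lambda),\qquad\mathcal N(rX_{t-1},\sigma^2),\quad 0<r<1.
$$
The entries $\gamma_{13}$ and $\gamma_{21}$ are zero, and the field has a free scalar mean $\mu$. This model does not contain $\theta_\sigma$, so it needs a separate construction.

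That paper does not specify a density for $X_1$. We omit this factor, as Fischer, McClintock and Kristensen (2026) do for autoregressive processes, and we start the chain in its stationary distribution.

**Theorem 4 (The flare objective is unbounded).** *Under these conventions, fix $T\ge2$, a light curve $y$, a positive definite $Q$ and a bandwidth $1\le k\le\infty$. The marginal likelihood is bounded in the remaining parameters. However, there is $c=c(y,Q,T)>0$ such that, for all small $\sigma$,*
$$
\sup_{\mu,\lambda,r,\Gamma}\mathcal L^*\ge c\,\sigma^{-(T-1)/3}.
$$

The construction balances firing against decay so that the increments of the latent process have a flat-topped density.

## 4 Discussion

Increasing the bandwidth removes the error of the banded forward algorithm, but it cannot make the combined procedure reliable in the models studied here. Our results include $k=\infty$, so they also apply to any algorithm that evaluates the same Laplace approximation without banding. A global guarantee must either change the integration method or exclude narrow, flat-topped configurations.

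The results concern global maximisation. A local optimiser started near well-separated states may stop at a useful local maximum, so we do not contradict the fits and simulations in the cited papers. We do show that a larger value of the objective need not indicate a better fit. We have not studied fields that enter the transition probabilities.

Two cases remain open. For dependent states with $N\ge3$, and for two states with $k<k_0$, we only place the optimal exponent between $(N-1)/(2N-1)$ and $1/2$.

## A Appendix

### A.1 Notation and classical facts

Put $n=2N-1$. Constants may change from line to line. We use two classical facts.

**Quadrature** (Davis and Rabinowitz, 1984). The Gauss–Hermite rule is the only distribution with at most $N$ atoms whose first $n$ moments are standard normal. Its moment of order $2N$ is too small by $N!$. It strictly underestimates the normal expectation of a function whose derivative of order $2N$ is positive.

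**Sublevel sets** (Carbery, Christ and Wright, 1999). If $|\psi^{(j)}|\ge c$ on an interval, where $j\ge1$, then the subset on which $|\psi|\le r$ has length at most $C_j(r/c)^{1/j}$.

### A.2 Proof of Theorem 1

At $\theta_\sigma$ the rows of $\Gamma$ are equal, so $p_t=\pi$ for every $k$. Hence
$$
f_k(\sigma z)=(c_N/\sigma)^T\exp\Bigl(-\sum_tU(z_t)\Bigr),\qquad U(z)=\frac{z^2}2-\log\sum_j\omega_je^{\alpha_jz},
$$
with $c_N>0$. By the quadrature facts, $U(z)>0$ for $z\ne0$, and $U(z)\sim N!\,z^{2N}/(2N)!$ at zero. Also $U$ is analytic, $U''\le1$, and $U(z)\sim z^2/2$ at infinity. Consequently
$$
z^2\le C\bigl(U^{1/N}+U\bigr),\qquad U''\le CU^{(N-1)/N}.
$$

Let $\hat z=\hat x/\sigma$ and $\bar U=T^{-1}\sum_tU(\hat z_t)$. From $g(\hat x)\le g(0)$ and Jensen's inequality,
$$
\bar U\le\sigma\|Qy\|\,\|\hat z\|\le C\sigma\bigl(\bar U^{1/(2N)}+\bar U^{1/2}\bigr).
$$
Thus $\bar U\le C\sigma^{2N/n}$. The matrix $H=Q+\sigma^{-2}\operatorname{diag}U''(\hat z_t)$ is positive semidefinite, so
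$$
(\det H)^{1/T}\le T^{-1}\operatorname{tr}H\le R+C\sigma^{-2}\bar U^{(N-1)/N}\le C\sigma^{-2N/n}.
$$
Since $e^{-g(\hat x)}\ge e^{-g(0)}\ge(c/\sigma)^T$, we obtain $\mathcal L^*\ge(c\sigma^{N/n-1})^T$. This is the first claim, and (2) gives the second. ∎

For (3), note that $N=2$ gives $c_2=\varphi(1)$, $U'(z)=z-\tanh z$ and $U''(z)=\tanh^2z$. The proof shows that $\hat z\to0$. The first-order condition $U'(\hat z_t)=\sigma(Q(y-\hat x))_t$ then yields $|\hat z_t|\sim|3\sigma(Qy)_t|^{1/3}$. Hence the eigenvalues of $H$ have order $\sigma^{-4/3}$, and $\det H\sim\prod_t(\hat z_t/\sigma)^2$. Finally, $\mathcal L$ tends to the $\mathcal N(0,Q^{-1})$ density at $y$.

### A.3 The volume of the set of modes

Fix $\theta$ satisfying Assumption 2. Let $Z$ be the set of all $z$ such that $\sigma z$ minimises $g$ globally for some $y$ with $\|y\|\le R$. This set is compact. Define
$$
v(\theta)=\operatorname{vol}(Z)^{1/T}.
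$$

**Lemma 1.** *We have $\int_{\|y\|\le R}\mathcal L^*(\theta)^2\,dy\le(v(\theta)/\sigma)^T$.*

*Proof.* Let $\Psi(x)=x-Q^{-1}\nabla\log f_k(x)$. A minimiser satisfies $\Psi(\hat x)=y$ and $D\Psi(\hat x)=Q^{-1}H$. By Sard's theorem, almost every $y$ is a regular value of $\Psi$. For such $y$ with $\|y\|\le R$,
$$
\mathcal L^*(\theta)^2\le\sum_{x\in\sigma Z:\ \Psi(x)=y}\frac{f_k(x)^2}{|\det D\Psi(x)|}.
$$
By the area formula, the integral is at most $\int_{\sigma Z}f_k^2$. Now use $f_k\le\sigma^{-T}$. ∎

Put $a_j=\mu_j/\sigma$ and $d(z_t)=\min_j|z_t-a_j|$, and define
$$
V(z)=-\sum_t\log\Bigl(\sum_jp_t(j)e^{-(z_t-a_j)^2/2}\Bigr),\qquad e(z)=\nabla V(z).
$$
Up to a constant, $V(z)=-\log f_k(\sigma z)$. Since $p_t(j)\ge1/R$, its summand at time $t$ lies between $d(z_t)^2/2$ and $d(z_t)^2/2+\log R$.

**Lemma 2.** *For $z\in Z$ and $\zeta\in\mathbb R^T$,*
$$
\sum_td(z_t)^2\le CT,\qquad\|e(z)\|\le C\sigma, \tag{4}
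$$
$$
V(z+\zeta)\ge V(z)+e(z)^\top\zeta-\tfrac12R\sigma^2|\zeta|^2. \tag{5}
$$
*In particular, $v(\theta)\le C$. Suppose also that $R\sigma^2\le1/2$, and that changing $z_t$ alters the sum of the other summands of $V$ by at most $C$. Then*
$$
d(z_t)\le C+4|e_t(z)|. \tag{6}
$$

*Proof.* Comparing $g(\sigma z)$ with $g(\mu_1,\dots,\mu_1)$ gives
$$
(y-\sigma z)^\top Q(y-\sigma z)+\sum_td(z_t)^2\le CT.
$$
The first-order condition is $e(z)=\sigma Q(y-\sigma z)$, which proves (4). It follows that $v\le C\int e^{-d(z)^2}dz\le C$. Expanding the quadratic term in $g(\sigma z+\sigma\zeta)\ge g(\sigma z)$ proves (5).

For (6), move $z_t$ to the nearest $a_j$ and write $d=d(z_t)$. The change in $V$ is at most $C-d^2/2$. By (5) it is at least $-|e_t|d-d^2/4$. ∎

**Proof of Theorem 2.** Lemma 1, Assumption 1 and Markov's inequality give
$$
\Pr\bigl(\|Y\|\le R,\ \mathcal L^*(\theta)^{2/T}>2R^2v(\theta)/\sigma\bigr)\le(2R)^{-T}.
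$$
Take a union bound over the candidates and apply Theorem 1 to $\theta_s$. With probability tending to one,
$$
c\,s^{1/n-1}\le\mathcal L^*(\hat\theta)^{2/T}\le 2R^2\,v(\hat\theta)/\hat\sigma. \tag{7}
$$
The theorem follows from $v\le C$ and $\hat\sigma\ge s$. ∎

### A.4 Independent states

**Lemma 3.** *If $\Gamma$ has equal rows and $R\sigma^2\le1/2$, then $v\le C\sigma^{1/n}$. If moreover no centre and labelling satisfy the inequalities in Theorem 3(ii), then $v\le C_\eta\sigma^{1/(n-1)}$.*

*Proof.* Let $F(z)=\sum_j\gamma_{1j}\varphi(z-a_j)$. Then $e_t=-F'(z_t)/F(z_t)$, so $|e_t|\ge|F'(z_t)|$. Inequality (6) applies because each summand of $V$ depends on one coordinate. By (4), on $Z$ we have
$$
1\le C^T\prod_t\exp\bigl(-d(z_t)^2-e_t^2/\sigma^2\bigr).
$$
Integrate this over the product set defined by (6). Splitting each one-dimensional integral according to whether $|e_t|>1$ gives
$$
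v\le Ce^{-1/\sigma^2}+C\sum_i\int_{|z-a_i|\le C}e^{-F'(z)^2/\sigma^2}dz. \tag{8}
$$

For any $z_0$,
$$
F(z_0+z)/F(z_0)=e^{-z^2/2}\,\mathbb Ee^{zA},
$$
where $A$ takes the values $a_j-z_0$ with probabilities proportional to $\gamma_{1j}\varphi(z_0-a_j)$. Hence $F'$ vanishes to order at least $l$ at $z_0$ exactly when the first $l$ moments of $A$ are standard normal. The order is therefore at most $n$. It equals $n$ only if, after relabelling, $a_j-z_0=\alpha_j$ and $\gamma_{1j}=\pi_j$.

In the $i$th integral in (8), translate so that $a_i=0$. Allow the other $a_j$ to range over $[-\infty,\infty]$, with infinite values contributing zero to $F$. The parameters and $z$ now range over a compact set on which all derivatives of $F$ are continuous. Thus $\max_{0\le j\le n}|F^{(j+1)}(z)|\ge c$.

Split the range of integration into boundedly many intervals, on each of which one of these derivatives has modulus at least $c/2$. The sublevel estimate shows that $\{|F'|\le r\}$ has length at most $Cr^{1/n}$. So (8) is at most $C\sigma^{1/n}$.

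The parameters in the second claim, together with those having an infinite $a_j$, form a closed subset. On it the same argument applies with $n-1$ in place of $n$. ∎

### A.5 Two dependent states

After translation and relabelling, let $a_1=a\ge0$ and $a_2=-a$. Put $w=az$ and $q_t=\frac12\log(p_t(1)/p_t(2))$. Up to a constant,
$$
V(z)=\tfrac12|z|^2-\Lambda_k(az),\qquad\Lambda_k=\sum_t\ell_t,\qquad\ell_t=\log\frac{\cosh(q_t+w_t)}{\cosh q_t}.
$$
Within each run of the forward recursion, $q_{t+1}=\chi(q_t+w_t)$, where
$$
\chi(\nu)=\frac12\log\frac{\gamma_{11}e^\nu+\gamma_{21}e^{-\nu}}{\gamma_{12}e^\nu+\gamma_{22}e^{-\nu}},\qquad
\chi'(\nu)=\frac{\sinh2J}{\cosh2J+\cosh(2\nu+b)}.
$$
Here $e^{4J}=\gamma_{11}\gamma_{22}/(\gamma_{12}\gamma_{21})$ and $e^{2b}=\gamma_{11}\gamma_{12}/(\gamma_{21}\gamma_{22})$, so $J$ and $b$ are bounded. Put $\tau=\tanh|J|\le1-c$ and $h=\chi(0)$. Then
$$
|\chi'|\le\tau,\qquad|\chi'(\nu)|\le C\tau e^{-2|\nu|},\qquad|\chi''|+|\chi'''|\le C|\chi'|. \tag{9}
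$$
Every $q_t$, including the starting values, lies in the closure of the range of $\chi$. Hence $|q_t-h|\le C\tau$ and $|q_t|\le C$.

**Lemma 4.** *Take derivatives with respect to $w$, and read $\tau^0$ as one.*

*(a) Apart from $\partial_t\ell_t$, each derivative of $\ell_t$ of order one to three with smallest index $i\le t$ has modulus at most $C\tau^{t-i}e^{-2|w_i|}$. In particular, $|\partial_i\partial_j\Lambda_k|\le C\tau^{j-i}e^{-2|w_i|}$ for $i\le j$.*

*(b) We have $\partial_t\Lambda_k=\tanh(h+w_t)+E_t(w)$, where $|E_t|\le C\tau$ and $E$ is $C\tau$-Lipschitz.*

*(c) The operator norm of $\nabla^2\Lambda_k-\nabla^2\Lambda_\infty$ is at most $Ck^2\tau^k$.*

*(d) Let $J\ne0$ and $\epsilon_t=(\operatorname{sgn}J)^t$. Then $\epsilon_i\epsilon_j\partial_i\partial_j\Lambda_\infty\ge0$. If $j=i+1$ and $|w_i|,|w_j|\le C$, this quantity is at least $c\tau$.*

*Proof.* (a) Consider the run that produces $\ell_t$, starting at time $t_0$, and put $\nu_l=q_l+w_l$. Derivatives with $i<t_0$ vanish. For $t_0\le i<t$,
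$$
\partial_i\nu_t=\prod_{l=i}^{t-1}\chi'(\nu_l),\qquad\partial_i\ell_t=(\tanh\nu_t-\tanh q_t)\,\partial_i\nu_t.
$$
By (9), this proves the first-order bound and gives $\sum_l|\partial_j\nu_l|\le C$. Differentiating the product once more multiplies its bound by at most a constant, by the last inequality in (9). This gives $\sum_l|\partial_j\partial_{j'}\nu_l|\le C$, so the same holds for a further differentiation. For $i=t$, use $\partial_t^2\ell_t=\operatorname{sech}^2\nu_t$. Summing over $t\ge j$ gives the bound for $\Lambda_k$.

(b) We have
$$
E_t=\tanh(q_t+w_t)-\tanh(h+w_t)+\sum_{l>t}\partial_t\ell_l=O(\tau).
$$
The Jacobian of $E$ is $\nabla^2\Lambda_k-\operatorname{diag}\operatorname{sech}^2(h+w_t)$. It is symmetric, and its absolute row sums are $O(\tau)$ by (a) and $|q_t-h|\le C\tau$.

(c) A restarted run has $t-t_0\ge k$. The exact $\ell_t$ is obtained from the banded one by shifting $w_{t_0}$ by a bounded amount that depends only on earlier coordinates. For $i,j\ge t_0$, the third-order bound in (a) shows that the two versions of $\partial_i\partial_j\ell_t$ differ by at most $C\tau^{t-t_0}$. If $\min(i,j)<t_0$, the banded derivative is zero and (a) bounds the exact one. In both cases the difference is at most $C\tau^{\max(k,t-i,t-j)}$. Summing over $t$ and $j$ bounds each absolute row sum by $Ck^2\tau^k$.

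(d) Code the states as $\xi_t=\pm1$. Then $\Lambda_\infty(w)=\log\mathbb E\exp(w^\top\xi)$, and its Hessian is the covariance matrix of $\xi$ under the tilted law. This law is again a Markov chain. The probabilities of each adjacent pair satisfy $P_{++}P_{--}=e^{4J}P_{+-}P_{-+}$, so
$$
\operatorname{Cov}(\xi_i,\xi_{i+1})=4P_{+-}P_{-+}(e^{4J}-1).
$$
If $w_i$ and $w_{i+1}$ are bounded, conditioning on all other states shows that the four probabilities are at least $c$. Finally, correlations multiply along a two-state Markov chain, which gives the signs. ∎

**Lemma 5.** *Let $\kappa=\min(1,|a-1|+|h|)$. If $k\ge k_0(R)$, $\sigma\le\sigma_0(R)$ and $T\ge\sigma^{-2}$, then*
$$
v\le C(\sigma^{1/3}+\tau^{1/2}),\qquad
v\le C\Bigl(\sqrt{\frac\sigma\kappa}+\frac\tau\kappa\Bigr),\qquad
v^2\le C(\sigma^{1/3}+\tau^{1/2})\frac\sigma\tau. \tag{10}
$$
*A bound with a zero denominator is read as infinite.*

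*Proof.* **Step 1: reduction to slices.** Integrating the bound on $\partial_t\ell_l$ in Lemma 4(a) over $w_t$, and summing over $l>t$, verifies the condition for (6).

Let $\psi(z)=z-a\tanh(az+h)$. Partition the real line by a grid of constant mesh $r_0\le1$, chosen below, and by the at most two critical points of $\psi$. The intervals $I$ of this partition satisfy $\sum_I\exp(-\inf_Id^2)\le C$. By (4), $Z$ therefore meets at most $C^T$ of the resulting boxes.

Subdivide further according to the set $B=\{t:|e_t|>1\}$. This partitions $Z$ into at most $C^T$ cells, and $|B|\le C\sigma^2T$ by (4).

Fix a cell. Let $G$ be the union of the pairs $\{2j-1,2j\}$ that avoid $B$, and let $m=|G|$. Then $T-m\le C\sigma^2T$, and $m\ge T/2$ for small $\sigma$. By (6), $d(z_t)\le C$ throughout the box for $t\in G$.

A *slice* is obtained from the cell by fixing the coordinates outside $G$. Suppose that every slice of every cell has volume at most $(Cr)^m$, where $r\ge\sigma$. Fubini's theorem and $\sigma^{-C\sigma^2T}\le C^T$ then give $v\le Cr$.

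In any dimension $m'\ge T/4$, a set of $\|\cdot\|$-diameter $r$ has volume at most $(Cr)^{m'}$. We therefore estimate $\Delta=z'-z$ for two points $z,z'$ of a slice. They satisfy $\|e(z')-e(z)\|\le C\sigma$.

**Step 2: very small or very large separation.** For $t\in G$ we have $|z_t|\ge a-C$ throughout the box. By Lemma 4(a), the $G\times G$ block of $a^2\nabla^2\Lambda_k$ has norm at most $Ca^2e^{-2a(a-C)_+}$. This is at most $1/2$ unless $a$ lies in a compact interval $[a_-,a_+]\subset(0,\infty)$ that depends only on $R$.

Outside this interval, $\|\Delta\|\le2\|e(z')-e(z)\|$. Hence $v\le C\sigma$, which implies (10). From now on $a\in[a_-,a_+]$, so $z_t$ and $w_t$ are bounded for $t\in G$.

**Step 3: the diameter of a slice.** Write $\nu=az+h$. Then
$$
\psi'=1-a^2\operatorname{sech}^2\nu,\qquad\psi''=2a^3\operatorname{sech}^2\nu\tanh\nu,\qquad h=\nu-a\psi-a^2\tanh\nu.
$$
On the bounded range under consideration, $|\psi''|\ge c|\nu|$, and $\psi'''=2a^4$ at $\nu=0$. It follows that
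$$
|\psi''|+|\psi'''|\ge c,\qquad\kappa\le C(|\psi|+|\psi'|+|\psi''|). \tag{11}
$$

Let $t\in G$, $r_t=|\Delta_t|$ and $D_t=|\psi(z_t')-\psi(z_t)|$. Since $\psi$ is monotone between $z_t$ and $z_t'$, the number $D_t$ is the supremum of $|\psi-\psi(z_t)|$ there. Taylor's theorem and equivalence of norms on cubic polynomials give
$$
D_t\ge c\sum_{j=1}^3|\psi^{(j)}(z_t)|r_t^j-Cr_t^4.
$$
By (11), the sum is at least $cr_t^3$. We choose $r_0$ so small that the last term can be absorbed.

Lemma 4(b) gives $e_t=\psi(z_t)-aE_t(az)$. Hence $|\psi(z_t)|\le|e_t|+C\tau$ and $\|D\|\le C(\sigma+\tau\|\Delta\|)$. Together with (11), we obtain
$$
r_t^3\le CD_t,\qquad\kappa r_t^2\le C(D_t+|e_t|+\tau r_t).
$$
Taking norms and applying Jensen's inequality yields
$$
\|\Delta\|^3+\kappa\|\Delta\|^2\le C(\sigma+\tau\|\Delta\|).
$$
The diameter of a slice is thus bounded by each of the first two right-hand sides in (10). Step 1 gives the first two claims.

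**Step 4: dependence makes the slices thin.** Let $\tau>0$. Divide a slice into fibres by fixing $\epsilon_{2j-1}z_{2j-1}+\epsilon_{2j}z_{2j}$ for each pair in $G$. For $z,z'$ in one fibre, the two values of $\epsilon_t\Delta_t$ in each pair have equal modulus and opposite signs.

Write $\Delta=\Delta^+-\Delta^-$, where the two parts have disjoint supports and $\epsilon_t\Delta_t^\pm\ge0$. Consider the mixed difference
$$
M=V(z)+V(z')-V(z+\Delta^+)-V(z'-\Delta^+).
$$
Apply (5) at both $z$ and $z'$. Since $\|\Delta\|\le1$,
$$
M\le(e(z')-e(z))^\top\Delta^++R\sigma^2|\Delta^+|^2\le CT\sigma\|\Delta\|.
$$
On the other hand, $\Delta^+$ and $\Delta^-$ are orthogonal, so
$$
M=a^2\int_0^1\!\!\int_0^1(\Delta^+)^\top\nabla^2\Lambda_k\bigl(a(z+\beta\Delta^+-\beta'\Delta^-)\bigr)\Delta^-\,d\beta\,d\beta'.
$$
The points $z+\beta\Delta^+-\beta'\Delta^-$ lie in the box. For $k=\infty$, Lemma 4(d) shows that all terms of the bilinear form are non-negative, and that the terms within pairs sum to at least $c\tau|\Delta|^2$. By Lemma 4(c), banding changes the form by at most $Ck^2\tau^k|\Delta|^2$.

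Since $\tau\le1-c$, we can choose $k_0$ such that $M\ge cT\tau\|\Delta\|^2$ for all $k\ge k_0$. Each fibre therefore has diameter at most $C\sigma/\tau$, in dimension $m/2$. By Step 3, the projection of the slice onto the orthogonal $m/2$ directions has diameter at most $C(\sigma^{1/3}+\tau^{1/2})$. Fubini's theorem and Step 1 give the third claim. ∎

### A.6 Proof of Theorem 3

Work on the event (7). By Theorem 2, $\hat\sigma$ is small when $s$ is small. Thus Lemma 3 or Lemma 5 applies to $\hat\theta$ once $T\ge s^{-2}$.

In setting (i), use the first bound in (10) if $\tau\le\sigma^{2/3}$ and the third otherwise. This gives
$$
v\le C\min(\sigma^{1/3},\,\sigma^{1/2}\tau^{-1/4}). \tag{12}
$$
In both settings, therefore, $v(\hat\theta)\le C\hat\sigma^{1/n}$. Substitution in (7) proves $\hat\sigma\le Cs$ and the statement about the maximum. Since $\hat\sigma\ge s$, (7) also gives
$$
v(\hat\theta)\ge c\,\hat\sigma^{1/n}. \tag{13}
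$$

In setting (ii), (13) contradicts the second bound of Lemma 3 for small $s$. The required centre and labelling must therefore exist.

In setting (i), (12) and (13) give $\tau\le C\hat\sigma^{2/3}$. The second bound in (10) then gives $\kappa\le C\hat\sigma^{1/3}$. For small $s$, this means $|a-1|+|h|\le Cs^{1/3}$. Finally, $|\hat\mu_1-\hat\mu_2|/\hat\sigma=2a$, and the log-odds of the rows of $\hat\Gamma$ are $2\chi(\pm\infty)=2h+O(\tau)$. ∎

### A.7 Proof of Theorem 4

Constants may now depend on $y$, $Q$ and $T$. To bound the marginal likelihood, replace the field density by its supremum over $x_2,\dots,x_T$. The HMM factor then integrates to one in these variables. What remains is a Gaussian integral in $x_1$ whose value depends only on $Q$.

**Step 1: a flat-topped increment density.** For $b,\beta>0$ and $0<p<1$, let
$$
F(z)=(1-p)\varphi(z+b)+p\int_0^\infty\beta e^{-\beta u}\varphi(z-u)\,du.
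$$
Integration by parts gives $F'(z)=p\beta\varphi(z)K(z)$, where
$$
K(z)=1-W(z+b)e^{-bz}-\beta\int_0^\infty e^{zu-\beta u-u^2/2}du,\qquad W=\frac{(1-p)e^{-b^2/2}}{p\beta}.
$$
Every $W>0$ is attained by some $p$. Put $I_j=\int_0^\infty u^je^{-\beta u-u^2/2}du$, so that $1-\beta I_0=I_1$. Then
$$
K(0)=I_1-Wb,\qquad K'(0)=W(b^2-1)-\beta I_1,\qquad K''(0)=Wb(2-b^2)-\beta I_2.
$$
The choices $\beta=b-1/b$ and $W=I_1/b$ make the first two expressions vanish. The third is then positive at $b=1$ and negative at $b=\sqrt2$. Fix $b\in(1,\sqrt2)$ at which it is zero.

With $\partial=d/dz$,
$$
\partial(\partial+b)^2K=-\beta\int_0^\infty u(u+b)^2e^{zu-\beta u-u^2/2}du<0.
$$
Since $(\partial+b)K=e^{-bz}(e^{bz}K)'$, Rolle's theorem shows that $K$ has at most three zeros, counted with multiplicity. So zero is the only critical point of $F$, and it is the global maximum. The function $U=\log(F(0)/F)$ tends to infinity with $|z|$. On bounded sets it satisfies $U\ge cz^4$ and $|U''|\le Cz^2$.

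**Step 2: a limit of flare models.** Fix $\sigma$, and for $0<\eta<1$ choose the rate $\lambda=\beta/\sigma$ and
$$
r=1-\eta,\qquad\mu=-\frac{b\sigma}\eta,\qquad
\Gamma=\begin{pmatrix}\frac12&\frac12&0\\0&p&1-p\\\eta&(1-\eta)p&(1-\eta)(1-p)\end{pmatrix}.
$$
Use the shifted variables $\tilde x_t=x_t+\mu$, which leaves $\mathcal L^*$ unchanged, and put $z_t=(\tilde x_t-\tilde x_{t-1})/\sigma$ for $t\ge2$.

As $\eta\to0$, the quiet density tends to zero and the decaying density tends to $\sigma^{-1}\varphi(z_t+b)$. The firing density does not depend on $\eta$. These limits hold locally uniformly in $\tilde x$, with all derivatives.

The stationary probability of the quiet state tends to zero. Each forward variable that has processed an observation also loses its quiet mass, because every row of $\Gamma$ gives the firing state a probability bounded away from zero. Hence every prediction vector used in the likelihood tends to $(0,p,1-p)$, for any bandwidth. Consequently $g$ converges locally in $C^2$ to
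$$
g_0(\tilde x)=\tfrac12(y-\tilde x)^\top Q(y-\tilde x)+\sum_{t\ge2}U(z_t)+(T-1)\log\frac\sigma{F(0)}.
$$

All state-dependent densities are at most $1/\sigma$, so the minimisers of $g$ stay bounded. Along a subsequence they converge to a global minimiser $\hat x$ of $g_0$. The values of $\mathcal L^*$ converge to the Laplace value of $g_0$ at $\hat x$, which may be infinite.

**Step 3: the Laplace value of the limit.** Comparison with $\tilde x=0$ shows that $\hat x$ and its scaled increments $\hat z$ are bounded uniformly in $\sigma$. It also gives $e^{-g_0(\hat x)}\ge c\sigma^{-(T-1)}$. Comparison with the constant vector $(\hat x_1,\dots,\hat x_1)$ gives
$$
c|\hat z|^4\le\sum_{t\ge2}U(\hat z_t)\le C\sigma|\hat z|,
$$
so $|\hat z|\le C\sigma^{1/3}$.

The Hessian of $g_0$ at $\hat x$ is therefore $Q$ plus a matrix of rank at most $T-1$ and norm at most $C\sigma^{-4/3}$. Its determinant is at most $C\sigma^{-4(T-1)/3}$. The Laplace value is thus at least $c\sigma^{-(T-1)/3}$. ∎
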